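# Contrastive Learning Trains Rank-Normalized Deep ReLU Networks to Compute Belief Propagation in Every Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a contrastive loss on the output of a deep ReLU network teach its hidden layers the hidden variables of the data? Tian, Yu, Chen and Ganguli raised this question for hierarchical latent tree models (HLTM), and studied it assuming that the Jacobian of the upper layers is constant. We give a positive answer for binary latent variables, with all layers trained together and with no bound on the depth. Our network has a constant number of ReLU neurons per latent variable and positive hidden weights. It replaces each pre-activation by its rank in the batch, plus a small noise.

We show that, at all weights, backpropagation gives each node a *supervised* gradient whose label is that node's own unobserved latent variable. As a consequence, for the symmetric HLTM above the Kesten–Stigum threshold, every stationary point with nonzero loss represents the Bayes posterior of every latent variable up to error $\epsilon$. Projected SGD reaches weights with the same guarantee in polynomial time. The threshold is sharp. On an asymmetric model, training succeeds below it, where low-degree polynomials are known to fail.

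## 1 Introduction

Self-supervised learning (SSL) is often said to work because deep networks discover the parts and subparts from which data are built. The loss, however, only compares two outputs. It says nothing about what an intermediate layer should represent.

Tian et al. (2020) turned this into a mathematical question. Data are the leaves of a tree of latent variables, and augmentation resamples everything except the root. A ReLU network with the same tree structure is trained with a contrastive loss. Do the neurons at each node learn the latent variable at that node? They showed that wide networks contain weakly selective "lucky" neurons at initialization, and that training amplifies these if the Jacobian from the node to the output is held constant. That assumption removes the interaction between layers. In actual training the upper layers may ignore a subtree because it is uninformative, while the subtree stays uninformative because it is ignored.

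In this paper we analyze the coupled problem. Our main result (Theorem 4) is that end-to-end training makes **every hidden node compute the belief propagation posterior of its latent variable**, to any prescribed accuracy. For the symmetric binary model of Tian et al., this holds at every depth and branching factor, with unknown and unequal polarities, down to the information-theoretic threshold. The width does not grow with the depth, the running time is polynomial in the input dimension, and no lucky neuron is needed.

The proof has two passes. Going down the tree, we show that rank normalization cancels the part of the backpropagated gradient that does not involve the local latent variable. What remains is a positively weighted covariance with that variable (Theorem 1). Going up the tree, we show that a stationary node must order its inputs by their posterior. A small noise removes the remaining ordering errors before the next layer can amplify them (Theorem 2).

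The network differs from the one in Tian et al. It has rank normalization, noise, fixed ReLU thresholds and sign-constrained hidden weights. Some change is needed: for the plain network of their analysis, every locally optimal direction with nonzero loss discards all but one branch of the root (Proposition 1).

## 2 Related Works

**Contrastive learning.** Arora et al. (2019) and HaoChen et al. (2021) study minimizers of contrastive losses. Analyses of training treat shallow or linear networks (Wen and Li, 2021; Tian, 2022). Mei (2024) and Oko et al. (2025) show that deep networks can approximate belief propagation on hierarchical models, and bound the error of empirical risk minimizers. They do not show that gradient descent finds these minimizers. Tian (2018) derives a recursion for gradients conditioned on latent variables in locally connected networks.

**Learning hierarchies.** Mossel (2016) proposed tree models as a test for deep learning. Malach and Shalev-Shwartz (2018) and Ren et al. (2026) prove guarantees for layerwise training. Daniely (2026) uses labels from all levels of a hierarchy. Allen-Zhu and Li (2023) train layers jointly, with quadratic activations and slowly growing depth. Korchinski et al. (2026) prove recovery of latent variables by a clustering algorithm, and study gradient-trained networks through experiments and modeling assumptions. Specialized algorithms learn latent tree models in polynomial time (Mossel and Roch, 2006). We know of no earlier result in which one loss at the output provably makes all hidden layers of a ReLU network of unbounded depth Bayes optimal.

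**Reconstruction on trees.** The symmetric model is reconstructible exactly above the Kesten–Stigum threshold (Bleher et al., 1995; Evans et al., 2000). Asymmetric models can be reconstructible below it (Mossel, 2001). Jain et al. (2019) study belief propagation with compressed messages. Yu and Polyanskiy (2022) prove that, in the symmetric model, noise at a distant level does not affect the limiting accuracy. Our Lemma 8 follows their strategy of making the stringy tree lemma of Evans et al. strict. We use Fisher information to make the bound uniform over unequal polarities.

**Techniques.** Smoothed pairwise ranks come from learning to rank (Qin et al., 2010). The monotonicity inequality in Lemma 3 is related to those used for single-index models (Han, 1987; Kalai and Sastry, 2009). Controlling ratios by a positive kernel is classical (Birkhoff, 1957). Node-by-node optimality conditions on trees appear in decentralized detection, where they do not in general imply global optimality (Tsitsiklis, 1993).

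## 3 Overall Framework

**Notation.** We use a known rooted tree in which every leaf has depth $L$ and every internal node has between $2$ and $d$ children. It has $n\ge2^L$ leaves, so $C^L$ is polynomial in $n$. The root is $0$, a leaf is $i$, and $\nu$ denotes a child of $\mu$. We write $\mathbb V$ for variance and $\psi(s)=\max(s,0)$. A prime always marks an independent copy, and $\mathbb E'$ averages over that copy. Derivatives are written with $\partial$.

**The generative model.** A *binary HLTM* has a variable $z_\mu\in\{0,1\}$ at each node. Children are drawn independently given their parent, and each edge has its own unknown transition matrix. The input $x$ consists of the leaf variables, and $x_\mu$ is the part of $x$ below $\mu$. The *polarity* $\rho_{\mu\nu}$ is the correlation of $z_\mu$ and $z_\nu$. The model is *symmetric* (SB-HLTM) if $z_0$ is uniform and $\mathbb P(z_\nu=z_\mu\mid z_\mu)=(1+\rho_{\mu\nu})/2$.

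We assume $|\mathrm{Cov}(z_\mu,z_\nu)|\ge\gamma>0$ on every edge, which implies $\mathbb V[z_\mu]\ge\gamma$. In the analysis we rename the values of each variable so that all polarities are positive. Then $z_i$ equals $x_i$ or $1-x_i$, which we record by an unknown sign $s_i=+1$ or $-1$. There are two such *positive labelings*, and they differ by a global flip.

**Augmentation and loss.** As in Tian et al., the two views in a positive pair are independent given $z_0$, and the views in a negative pair are independent. Let $r_+$ and $r_-$ be half the squared distance between the outputs $f$ in the two cases. Their simple contrastive loss is

$$\mathcal L=\mathbb E[r_+-r_-]=-\|\mathrm{Cov}(f,z_0)\|^2/\,\mathbb V[z_0].\tag{1}$$

**The plain network.** Their analysis uses a bias-free, tree-structured ReLU network with $L$ weight layers, the last one linear. Its loss is homogeneous in the weights, so we compare weights of equal norm.

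**Proposition 1 (Collapse to one branch).** *For the plain network with $L\ge3$ and any widths, consider a local minimizer of $\mathcal L$ on the unit sphere with $\mathcal L\neq0$. All its nonzero weights lie in the branch of a single child of the root.*

This does not conflict with their experiments, which use a normalized output and a different loss.

**The rank-normalized network.** Fix a noise level $\tau\le1/2$, a minimal slope $\delta$ and a width $m$, and put $h=1/m$. Let $k_h(s)=h^{-1}(1-|s|/h)_+$ and $\Psi_h(s)=\int_{-\infty}^sk_h$. Each node performs four operations.

1. *Linear layer.* A leaf computes $u_i=w_ix_i+\xi_i$, with $\xi_i$ uniform on $[0,1]$. An internal node computes $u_\mu=\sum_\nu\sum_{j=1}^m a_{\nu j}(f_{\nu,j-1}-f_{\nu j})$.
2. *Rank normalization.* It computes $t_\mu=T_\mu(u_\mu)$, where $T_\mu(s)=\mathbb E\,\Psi_h(s-u_\mu')$.
3. *Noise.* It draws $y_\mu$ from $N(t_\mu,\tau^2)$ conditioned on $[0,1]$. We write $y_\mu=Y(t_\mu,\omega_\mu)$, where $Y(t,\cdot)$ is the quantile function and $\omega_\mu$ is uniform.
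4. *ReLU layer.* Its neurons are $f_{\mu j}=\psi(y_\mu-j/m)$ for $0\le j\le m$.

All noise variables are independent, and the output is $t_0$. As with batch normalization, the expectation in step 2 is a batch average during training, and gradients pass through it.

The weights $\mathcal W=(w,a)$ are not shared between nodes. They range over the box

$$\mathcal B=\{\,|w_i|\le1-\tau,\quad \delta\le a_{\nu j}\le1\,\}.$$

Thus $u_\mu=\sum_\nu\phi_\nu(y_\nu)$, where $\phi_\nu$ is piecewise linear with slopes $a_{\nu j}$ and $\phi_\nu(0)=0$.

**Stationarity.** For a positive labeling, define

$$F(\mathcal W)=\mathrm{Cov}(t_0,z_0),\qquad \mathrm{gap}(\mathcal W)=\max_{\mathcal V\in\mathcal B}\ \langle\nabla F(\mathcal W),\mathcal V-\mathcal W\rangle .$$

By (1), $\mathcal L=-F^2/\mathbb V[z_0]$, so points with zero loss are global *maximizers* of $\mathcal L$. Every other first-order stationary point of $\mathcal L$ on $\mathcal B$ has gap zero in the labeling that makes $F$ positive.

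Unless stated otherwise, $c,C>0$ denote constants that depend only on $d,\gamma,\tau,\delta$. They do not depend on $m$, $L$ or $\mathcal W$. "Large $m$" means larger than such a constant. All proofs are in the Appendix.

## 4 The Latent Covariance Form of the Gradient

A perturbation of the weights is *below $\mu$* if it only moves weights on which $u_\mu$ depends. A dot denotes the derivative along the perturbation.

**Theorem 1 (Each node is supervised by its own latent variable).** *Let $m$ be large. For every $\mathcal W\in\mathcal B$ and every node $\mu$, there are a number $\beta_\mu\ge c^L$, a function $B_\mu$ and a residue $e_\mu$ such that every perturbation below $\mu$ satisfies*

$$\dot F=\tfrac12\,\mathbb E\Big[k_h(u_\mu-u_\mu')\,\big\{B_\mu(t_\mu)(z_\mu-z_\mu')+e_\mu\big\}\,(\dot u_\mu-\dot u_\mu')\Big].\tag{2}$$

*Here $\beta_\mu\le B_\mu\le C\beta_\mu$ on $[0,1]$, and $|e_\mu|\le Ch\beta_\mu$ whenever $|u_\mu-u'_\mu|\le h$. Moreover, every leaf satisfies*

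$$s_i\,\partial F/\partial w_i\ge c\beta_i.\tag{3}$$

Intuitively, (2) looks at two samples that the node nearly ties, and raises the one whose latent variable equals $1$. This is a supervised pairwise ranking update, although $z_\mu$ is never observed.

### 4.1 Discussion and Remarks

**Relation to the constant Jacobian assumption.** Up to the residue, the rest of the network enters (2) only through the positive weight $B_\mu$. Its size may be exponentially small in the depth, like the covariance operator of Tian et al. Its shape does not degenerate: $\max B_\mu/\min B_\mu$ is bounded at all depths and all weights.

**Why ranks.** Conditioned on the subtree of $\mu$, the backpropagated gradient is $A(t_\mu)+z_\mu B(t_\mu)$. The first term only tries to change the distribution of $t_\mu$, and it can compete with the second. Rank normalization holds that distribution nearly fixed, so the first term drops out.

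## 5 Feature Emergence at Stationary Points

The latent variables can only be learned if the leaves carry information about them. We ask that this information survive small losses at each node.

A *message scheme* computes at each node a message $y_\mu$ from fresh randomness and the node's *input*. The input is the list of the children's messages, or $x_i$ at a leaf. Our network is one such scheme. Put

$$\eta_\mu=\mathbb E[z_\mu\mid\text{input of }\mu],\qquad \pi_\mu(y)=\mathbb E[z_\mu\mid y_\mu=y],\qquad \Delta_\mu=\mathbb E\big(\eta_\mu-\pi_\mu(y_\mu)\big)^2 .$$

The *local loss* $\Delta_\mu$ vanishes exactly when $y_\mu$ keeps everything the input says about $z_\mu$.

**Definition 1 (Stable model).** *A binary HLTM is $\gamma$-stable if all edge covariances have absolute value at least $\gamma$ and the following holds for every scheme and every node $\mu$. If all strict descendants of $\mu$ have local loss at most $\gamma$, then $\mathbb V[\eta_\mu]\ge\gamma$.*

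This is a property of the data alone. It holds for all the models of Section 6.

**Theorem 2 (No spurious stationary points).** *Fix $d$ and $0<\epsilon\le\gamma$. There are $\tau,\delta,c>0$ such that the following holds for all large $m$ and every $\gamma$-stable model of any depth. If $\mathcal W\in\mathcal B$ has $\mathrm{gap}(\mathcal W)\le hc^L$, then at every node $\pi_\mu$ is strictly increasing and*

$$\Delta_\mu\le\epsilon,\qquad \mathrm{Cov}(t_\mu,z_\mu)\ge\gamma^2/64 .$$

*In particular, this holds at every stationary point of $\mathcal L$ with nonzero loss.*

### 5.1 Training from random initialization

Initialize the $a_{\nu j}$ anywhere in $[\delta,1]$. Then draw the $w_i$ independently and uniformly from $[-\sigma,\sigma]$, where $\sigma\le1/2$.

Each step draws $N$ fresh positive pairs and sends the two views through two copies of the network. Each copy computes ranks within its own batch. The batch loss averages $r_+$ over the $N$ matched pairs and subtracts the average of $r_-$ over all $N^2$ pairs. It equals minus the empirical covariance of the two outputs. We take a gradient step on all weights, with one step size, and project onto $\mathcal B$. When a step would move the weights by at most a tolerance $\lambda$, we stop and return the current weights.

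**Theorem 3 (Polynomial-time training).** *Fix the constants and the width in Theorem 2, and let $\zeta\in(0,1)$. There are a step size, a tolerance and a batch size $N=\mathrm{poly}(n,1/\sigma,1/\zeta)$, not depending on the transition matrices, with the following property. With probability at least $1-\zeta$, training stops within $\mathrm{poly}(n,1/\sigma,1/\zeta)$ steps, at weights with $\mathrm{gap}\le hc^L$ in one of the two positive labelings.*

**Lucky neurons are not needed.** Take $\sigma=n^{-2}$. Given any $x$, the initial vector $(u_i)_i$ is within total variation distance $1/n$ of pure noise. The initial activations therefore carry almost no information about any latent variable, and training still succeeds in polynomial time.

## 6 Belief Propagation in Every Layer

### 6.1 Bayes optimality

Belief propagation computes $\mathbb P(z_\mu=1\mid x_\mu)$ from the true transition matrices. This is the best estimate of $z_\mu$ available in the receptive field of node $\mu$.

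**Theorem 4 (Main theorem).** *Fix $d$, $L_0$ and $\kappa,\epsilon>0$. There are $\tau,\delta,m$, depending only on these, such that the following holds for both classes of models below:*

1. *SB-HLTMs of any depth with $\kappa\le|\rho_{\mu\nu}|\le1-\kappa$ on every edge and $\sum_\nu\rho_{\mu\nu}^2\ge1+\kappa$ at every internal node;*
2. *arbitrary binary HLTMs of depth at most $L_0$ with $|\mathrm{Cov}(z_\mu,z_\nu)|\ge\kappa$ on every edge.*

*Let $\mathcal W$ be any stationary point of $\mathcal L$ with nonzero loss, or the output of a successful run in Theorem 3. Then every node $\mu$ has an affine readout $\ell_\mu$ of its ReLU neurons with*

$$\mathbb E\big(\ell_\mu(f_{\mu0},\dots,f_{\mu m})-\mathbb P(z_\mu=1\mid x_\mu)\big)^2\le\epsilon .$$

*Moreover, $|\mathrm{Cov}(t_\mu,z_\mu)|$ is bounded below by a positive constant that depends only on $\kappa$ and $L_0$.*

**The threshold is sharp.** On the $d$-ary tree with common polarity $\rho\in(0,1)$, the first class covers every $\rho$ with $d\rho^2>1$. If $d\rho^2\le1$, the correlation between $z_0$ and any function of $x$ tends to zero with the depth (Bleher et al., 1995). So contrastive training learns the latent variables at all depths exactly when any method can.

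### 6.2 Below the Kesten–Stigum threshold

Above the threshold, a suitable linear function of $x$ already correlates with the root. Our results also cover a regime where this fails.

**Corollary 1 (Beyond low-degree functions).** *Consider the $25$-ary tree with $z_0\sim\mathrm{Bernoulli}(10^{-4})$. Each child copies its parent with probability $0.16$ and is otherwise redrawn from the same prior. This model is $10^{-10}$-stable at every depth. Hence polynomial-time training gives $|\mathrm{Cov}(t_\mu,z_\mu)|\ge c$ at all nodes. In contrast, every polynomial in $x$ of degree at most $n^c$ has correlation at most $n^{-c}$ with $z_0$.*

## 7 Conclusion and Future Works

With rank normalization, one contrastive loss at the output acts on each hidden node as a supervised loss for its latent variable. On binary latent trees this rules out spurious stationary points and leads to belief propagation in every layer.

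The result has limits. The tree is known, the latent variables are binary, and the loss is the simple contrastive loss. The constants, including the degree of the polynomial running time, grow quickly as $\epsilon\to0$. It remains open whether the same conclusion holds for larger alphabets, for InfoNCE, or for ordinary batch normalization with unconstrained weights.

---

## Appendix A. Basic Properties of the Network (Section 3)

### A.1 Lemmas

Let $p(t,\cdot)$ be the density of $Y(t,\omega)$. It is smooth and positive on $[0,1]^2$, so $Y$ is smooth as well. Let $p_-\le p\le p_+$ be its bounds, which depend only on $\tau$. Note that $\partial_y\log p=(t-y)/\tau^2$.

**Lemma 1 (The noise kernel).** *Let $M(t,y)=\partial_t\int_y^1p(t,v)\,dv$ and $M_\pm=p_\pm^2/(2\tau^2)$. Then $p(t,Y)\,\partial_tY=M(t,Y)$, $|\partial_tM|\le C$, and*

$$M_-\,y(1-y)\le M(t,y)\le M_+\,y(1-y).$$

*Proof.* Differentiating $\int_0^{Y(t,\omega)}p(t,v)\,dv=\omega$ gives the first claim, and smoothness gives the second. Since $\partial_t\log p(t,v)=(v-\mathbb EY)/\tau^2$,

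$$\tau^2M(t,y)=\mathrm{Cov}(Y,\mathbf 1\{Y>y\})=\int_0^y\!\!\int_y^1(v_2-v_1)\,p(t,v_1)\,p(t,v_2)\,dv_2\,dv_1 .$$

Without the factors $p$, this integral equals $y(1-y)/2$. ∎

**Lemma 2 (Densities).** *Let $\mathcal W\in\mathcal B$.*

*(a) Given $z_\mu$, the messages of the children of $\mu$ are independent, and their joint density on the unit cube lies in $[c,C]$.*

*(b) Each $u_\mu$ has density at most $C$. Hence $\mathbb E\,k_h(s-u_\mu)\le C$ for all $s$, and $T_\mu$ is $C$-Lipschitz. Also $|t_\mu-U_\mu|\le Ch$, where the uniform variable $U_\mu$ is the distribution function of $u_\mu$ evaluated at $u_\mu$.*

*Proof.* Each conditional density in (a) is a mixture of the densities $p(t,\cdot)$. Since $\partial\phi_\nu\ge\delta$, the variable $\phi_\nu(y_\nu)$ has conditional density at most $p_+/\delta$, and so does $u_\mu$. At a leaf the density is at most $1$. Finally, $T_\mu(s)$ lies between $\mathbb P(u_\mu\le s-h)$ and $\mathbb P(u_\mu\le s+h)$. ∎

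**Derivatives.** For fixed data and noise, all activations are Lipschitz in $\mathcal W$. At any fixed $\mathcal W$, almost surely no $y_\nu$ equals a knot $j/m$. We may therefore differentiate under expectations. This gives $\dot u_i=\dot w_ix_i$ and

$$\dot u_\mu=\sum_\nu\big[\dot\phi_\nu(y_\nu)+\partial\phi_\nu(y_\nu)\,\partial_tY(t_\nu,\omega_\nu)\,\dot t_\nu\big],\qquad \dot t_\mu=\mathbb E'\big[k_h(u_\mu-u_\mu')(\dot u_\mu-\dot u_\mu')\big].\tag{4}$$

### A.2 Proposition 1

We use the usual sparsity argument for homogeneous branches; compare Gunasekar et al. (2018). The output is a sum over the children $\nu$ of the root. Each term is positively homogeneous of degree $L$ in its own block of weights $\mathcal W_\nu$. Keep only the nonzero blocks. Let $v_\nu$ be the covariance of the $\nu$-th term with $z_0$, and let $e$ be the unit vector along $\sum_\nu v_\nu\ne0$.

Rescale $\mathcal W_\nu$ by $\sqrt{\alpha_\nu}$, subject to $\sum_\nu\alpha_\nu\|\mathcal W_\nu\|^2=1$. Then

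$$\|\mathrm{Cov}(f,z_0)\|\ge\sum_\nu\alpha_\nu^{L/2}\langle e,v_\nu\rangle ,$$

with equality at $\alpha=\mathbf 1$. So $\mathbf 1$ is a constrained local maximizer of the right side. The Lagrange condition makes $\langle e,v_\nu\rangle$ proportional to $\|\mathcal W_\nu\|^2$. These numbers have a positive sum, so each is positive. For $L\ge3$ the right side is then strictly convex. It has a local maximum on the constraint set only if that set is a point, which means there is one block. ∎

## Appendix B. Analysis of the Gradient (Section 4)

### B.1 Theorem 1

Put $R_0=4M_+/M_-$. We prove by induction from the root that every node has functions $A_\mu,B_\mu$ on $[0,1]$ and a number $\beta_\mu>0$ such that

$$\dot F=\mathbb E\big[(A_\mu(t_\mu)+z_\mu B_\mu(t_\mu))\,\dot t_\mu\big]\quad\text{for all perturbations below }\mu,\tag{5}$$

$$\beta_\mu\le B_\mu\le R_0\beta_\mu,\qquad A_\mu\text{ and }B_\mu\text{ are }R\beta_\mu\text{-Lipschitz}.\tag{6}$$

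The constant $R$ is chosen at the end of the induction step. Until then, $c$, $C$ and the constants in $O(\cdot)$ do not depend on it. At the root, take $A_0=-\mathbb Ez_0$ and $B_0=\beta_0=1$.

**Through the normalization.** Assume (5) and (6) at $\mu$, and drop the index. Define

$$D=A(t)+zB(t)-A(t')-z'B(t')=B(t)(z-z')+e,$$

where $e=A(t)-A(t')+z'(B(t)-B(t'))$. If $|u-u'|\le h$, then $|t-t'|\le Ch$ by Lemma 2, so $|e|\le CRh\beta$. Substitute (4) into (5) and exchange the two copies. This gives

$$\dot F=\tfrac12\mathbb E[k_h(u-u')\,D\,(\dot u-\dot u')]=\mathbb E[g(u,z)\,\dot u],\qquad g(u,z)=\mathbb E'[k_h(u-u')\,D].$$

The first expression is (2). The function $g(s,z)$ is defined for every real $s$ by taking $t=T(s)$. By Lemma 2,

$$(2z-1)\,g(s,z)=B(T(s))\;\mathbb E'\big[k_h(s-u')\mathbf 1\{z'\ne z\}\big]+O(Rh\beta).\tag{7}$$

The first term on the right is nonnegative, and $|g|\le C(R_0+Rh)\beta$.

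**Down an edge.** Let $\nu$ be a child of $\mu$, and write $u_\mu=\phi_\nu(y_\nu)+S$. Define

$$G_b(y)=\mathbb E[\,g(\phi_\nu(y)+S,\,b)\mid z_\mu=b\,],\qquad b\in\{0,1\}.$$

A perturbation below $\nu$ has $\dot u_\mu=\partial\phi_\nu(y_\nu)\,\partial_tY\,\dot t_\nu$. Condition on all latent variables and noise in the subtree of $\nu$, except $\omega_\nu$. This fixes $t_\nu$, $\dot t_\nu$ and $z_\nu$. The conditional law of $z_\mu$ depends only on $z_\nu$, and given $z_\mu$ the variable $S$ is independent of that subtree. Averaging over $\omega_\nu$ with Lemma 1 gives (5) at $\nu$, with

$$A_\nu(t)+zB_\nu(t)=\int_0^1M(t,y)\,\partial\phi_\nu(y)\sum_b\mathbb P(z_\mu=b\mid z_\nu=z)\,G_b(y)\,dy .\tag{8}$$

Let $r_\nu=\mathbb P(z_\mu=1\mid z_\nu=1)-\mathbb P(z_\mu=1\mid z_\nu=0)$. It equals $\mathrm{Cov}(z_\mu,z_\nu)/\mathbb V[z_\nu]$, so $r_\nu\ge4\gamma$. Then

$$B_\nu(t)=r_\nu\int_0^1M(t,y)\,\partial\phi_\nu(y)\,(G_1(y)-G_0(y))\,dy .$$

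By (7), $G_1-G_0=Q+O(Rh\beta_\mu)$, where $Q\ge0$ and

$$Q(y)\ge\beta_\mu\,\mathbb E\big[k_h(\phi_\nu(y)+S-u_\mu')\,\mathbf 1\{z_\mu'=0\}\mid z_\mu=1\big].$$

Put $I=r_\nu\int_0^1y(1-y)\,\partial\phi_\nu(y)\,Q(y)\,dy$. By Lemma 1, for every $t$,

$$M_-I-CRh\beta_\mu\le B_\nu(t)\le M_+I+CRh\beta_\mu .\tag{9}$$

**A lower bound on $I$.** Restrict $y$ and all other messages, in both copies, to $[1/4,3/4]$. Use Lemma 2(a), $\partial\phi_\nu\ge\delta$ and $\mathbb P(z'_\mu=0)\ge\gamma$. We obtain $I\ge c\beta_\mu\,\mathbb E\,k_h(\tilde u-\tilde u')$, where $\tilde u\in[0,d]$ is the value of $u_\mu$ on independent uniform inputs from $[1/4,3/4]$.

Split $[0,d]$ into $2d/h$ intervals of length $h/2$. By Cauchy–Schwarz, $\tilde u$ and $\tilde u'$ fall in the same interval with probability at least $h/(2d)$. On that event $k_h\ge1/(2h)$. Hence $I\ge c\beta_\mu$.

**Closing the induction.** Set $\beta_\nu=M_-I/2\ge c\beta_\mu$. If $Rh\le1$, then (8) and $|\partial_tM|\le C$ show that $A_\nu$ and $B_\nu$ have Lipschitz constant at most $C(R_0+1)\beta_\nu$. Define $R$ to be this $C(R_0+1)$. Now take $m$ large enough that $Rh\le1$ and that the error in (9) is at most $\beta_\nu$. Then $\beta_\nu\le B_\nu\le2M_+I=R_0\beta_\nu$. This proves (6) at $\nu$, and iterating gives $\beta_\mu\ge c^L$.

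**The leaves.** For the weight $w_i$ we have $\dot u_i-\dot u_i'=s_i(z_i-z_i')$. So for large $m$, (2) gives

$$s_i\,\partial F/\partial w_i\ge\tfrac14\beta_i\,\mathbb E\big[k_h(u_i-u_i')\mathbf 1\{z_i\ne z_i'\}\big].$$

The event $z_i\ne z_i'$ has probability at least $2\gamma$. Given unequal values of $z_i$ and $z_i'$, the variables $u_i,u_i'$ are uniform on unit intervals that overlap in length $1-|w_i|\ge\tau$. They are then within $h/2$ with probability at least $\tau h/2$. This proves (3). ∎

## Appendix C. Stationary Points and Training (Section 5)

### C.1 Lemmas

For a child $\nu$ of $\mu$, the log-likelihood ratio of its message is

$$\Lambda_\nu(y)=\log\frac{\mathbb E[p(t_\nu,y)\mid z_\mu=1]}{\mathbb E[p(t_\nu,y)\mid z_\mu=0]} .$$

**Lemma 3 (A stationary node orders inputs by their posterior).** *Let $m$ be large and $\mu$ internal. Suppose that $\mathrm{gap}\le h\beta_\mu$ and that $\delta\le\tau^2\partial\Lambda_\nu\le1$ on $[0,1]$ for every child $\nu$. Then there is a nondecreasing $\Gamma:\mathbb R\to[0,1]$ with $\mathbb E(\eta_\mu-\Gamma(u_\mu))^2\le Ch^{1/d}$.*

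*Proof.* Drop the index $\mu$, and put $\Lambda=\sum_\nu\Lambda_\nu(y_\nu)$. By Bayes' rule, $\mathrm{logit}\,\eta=\Lambda+\mathrm{const}$. Since logit has slope at least $4$,

$$(\eta-\eta')(\Lambda-\Lambda')\ge4(\eta-\eta')^2 .$$

Let $\phi_\nu^\circ$ interpolate $\tau^2(\Lambda_\nu-\Lambda_\nu(0))$ linearly between the knots. Its slopes lie in $[\delta,1]$, so it is feasible, and the interpolation error is at most $h$. Consider the perturbation $\dot\phi_\nu=\phi_\nu^\circ-\phi_\nu$ for all children $\nu$. When $|u-u'|\le h$,

$$\dot u-\dot u'=\tau^2(\Lambda-\Lambda')+O(h).$$

In the main term of (2), conditioning on the inputs of both copies replaces $z-z'$ by $\eta-\eta'$. Using $\mathbb E\,k_h(u-u')\le C$, we get

$$h\beta\ge\dot F\ge2\tau^2\beta\,\mathcal D-Ch\beta,\qquad \mathcal D:=\mathbb E\big[k_h(u-u')(\eta-\eta')^2\big].$$

Hence $\mathcal D\le Ch$.

Regard $u$ and $\eta$ as functions on the cube of inputs. Both increase in each coordinate, and $\eta$ is $C$-Lipschitz. For $s$ in the range of $u$, define $\theta(s)$ by $u(\theta(s)\mathbf 1)=s$, and put $\Gamma(s)=\eta(\theta(s)\mathbf 1)$. Extend $\Gamma$ by constants. It is nondecreasing.

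Let $r=h^{1/d}$, so that $h\le r\delta$ for large $m$. Suppose $\theta=\theta(s)\in[r,1-r]$. Fix all inputs except the first within $r\delta/(2d)$ of $\theta$. As the first input runs over $[\theta-r,\theta+r]$, the value of $u$ covers $[s-r\delta/2,\,s+r\delta/2]$, with slope at most $1$. So $|u-s|\le h/2$ on a set of first inputs of length at least $h$.

By Lemma 2(a), the primed copy has such inputs with probability at least $chr^{d-1}$. In that case $k_h(s-u')\ge1/(2h)$ and $|\eta'-\Gamma(s)|\le Cr$. Therefore

$$\mathbb E'\big[k_h(s-u')(\eta-\eta')^2\big]\ge c\,r^{d-1}\big(|\eta-\Gamma(s)|-Cr\big)_+^2 .$$

By Lemma 2(b), $\mathbb P(\theta(u)\notin[r,1-r])\le Cr$. Setting $s=u$ and averaging gives

$$\mathbb E(\eta-\Gamma(u))^2\le Cr+Cr^{1-d}\mathcal D\le Ch^{1/d}.\qquad∎$$

Lemma 3 needs exact monotonicity at the children but returns only approximate monotonicity. The next lemma restores exactness, with a margin that does not depend on $\delta$ or $m$. Put $\gamma_1=(\gamma p_-/(8p_+))^2$.

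**Lemma 4 (Noise corrects ordering errors).** *Let $m$ be large, and let $\Gamma:\mathbb R\to[0,1]$ be nondecreasing with*

$$\mathbb V[\Gamma(u_\mu)]\ge\gamma/2,\qquad \mathbb E\big|\mathbb E[z_\mu\mid u_\mu]-\Gamma(u_\mu)\big|\le\gamma_1 .$$

*Then $\gamma_1\le\tau^2\partial\pi_\mu\le1$ on $[0,1]$, $\mathrm{Cov}(t_\mu,z_\mu)\ge\gamma^2/64$, and $\Delta_\mu\le\mathbb E(\eta_\mu-\Gamma(u_\mu))^2+12\sqrt\tau$.*

*Proof.* Drop the index and write $Z=\Gamma(u)$. Both $Z$ and $t$ are nondecreasing in $u$, so $(Z-Z')(t-t')\ge0$. Also $\mathbb E|Z-Z'|\ge2\mathbb V[Z]\ge\gamma$. For large $m$ we have $|t-U|\le\min(\gamma/16,\tau)$, and so $\mathbb P(|t-t'|<\gamma/8)\le\gamma/2$. Hence

$$\mathbb E[(Z-Z')(t-t')]\ge\gamma^2/16 .$$

This gives $\mathrm{Cov}(t,z)\ge\gamma^2/32-\gamma_1\ge\gamma^2/64$.

Differentiating $\pi(y)=\mathbb E[z\,p(t,y)]/\mathbb E[p(t,y)]$ gives

$$\tau^2\partial\pi(y)=\frac{\mathbb E[\,p(t,y)\,p(t',y)\,(z-z')(t-t')\,]}{2\,(\mathbb E\,p(t,y))^2}\le1 .$$

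Replacing $z,z'$ by $Z,Z'$ changes the numerator by at most $2p_+^2\gamma_1$. The numerator is therefore at least $p_-^2\gamma^2/16-2p_+^2\gamma_1=2p_+^2\gamma_1$. This proves the lower bound on $\partial\pi$.

Finally, write $Z=\tilde\Gamma(U)$ almost surely, with $\tilde\Gamma:\mathbb R\to[0,1]$ nondecreasing. The interval $[0,1]$ has mass at least $1/3$ under $N(t,\tau^2)$, so $\mathbb E|y-t|\le3\tau$ and $\mathbb E|y-U|\le4\tau$. Thus

$$\mathbb E|\tilde\Gamma(y)-Z|\le\mathbb P(|y-U|>\sqrt\tau)+\mathbb E\big[\tilde\Gamma(U+\sqrt\tau)-\tilde\Gamma(U-\sqrt\tau)\big]\le6\sqrt\tau .$$

Since $\pi(y)=\mathbb E[\eta\mid y]$, we conclude that $\Delta\le\mathbb E(\eta-\tilde\Gamma(y))^2\le\mathbb E(\eta-Z)^2+12\sqrt\tau$. ∎

In the next lemma and in C.3, constants may also depend on $m$.

**Lemma 5 (Smoothness and sampling).** *On $\mathcal B$, the gradient $\nabla\mathcal L$ is bounded by $C^L$ and is $C^L$-Lipschitz. For fixed $\mathcal W$ and $s\in(0,1)$, the batch gradient is within $C^Ls$ of $\nabla\mathcal L$, except with probability $C^LN\exp(-Ns^2/C^L)$.*

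*Proof.* There are at most $C^L$ weights, so it suffices to treat one coordinate. By induction, all activations are $C^L$-Lipschitz in $\mathcal W$, and all derivatives in (4) are bounded by $C^L$. The same holds with batch averages in place of $\mathbb E'$.

Compare two evaluations on the same data and noise whose weights and activations differ by at most $\varrho$. Every coefficient in (4) is bounded and Lipschitz, except $\partial\phi_\nu(y_\nu)$, which jumps at the knots. A jump matters only if the first evaluation has $y_\nu$ within $\varrho$ of a knot. This has probability at most $C\varrho$. So the mean absolute difference $E_\mu$ between the two values of $\dot t_\mu$ satisfies

$$E_\mu\le C\sum_\nu E_\nu+C^L\varrho,\tag{10}$$

and $E_0\le C^L\varrho$. This proves the Lipschitz bound for $\nabla F$, and hence for $\nabla\mathcal L$.

For the batch, run the population network on the same samples as the first evaluation. Condition on sample $a$ and apply Hoeffding's inequality to the averages over $b$ of $\Psi_h(u^a-u^b)$ and of $k_h(u^a-u^b)(\dot u^a-\dot u^b)$. The term $b=a$ contributes at most $C^L/N$. By a union bound, outside an event of the stated probability, these averages are within $s$ of $t^a$ and $\dot t^a$ for all nodes and samples.

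By induction over layers, batch and population activations then differ by at most $\varrho=C^Ls$. By Hoeffding's inequality again, the fraction of population messages within $\varrho$ of a knot is at most $C\varrho+s$. So (10) holds for batch means.

It remains to evaluate the batch gradient with population activations and derivatives. That expression is a fixed quadratic polynomial in averages of i.i.d. terms bounded by $C^L$. Its value at their expectations is $\nabla\mathcal L$. One more application of Hoeffding's inequality finishes the proof. ∎

### C.2 Theorem 2

Choose $\tau=(\epsilon/14)^2$, which fixes $\gamma_1$. Then choose $\delta=16\gamma\gamma_1$, and then take $m$ large. Take $c$ from Theorem 1, so that $\mathrm{gap}\le h\beta_\mu$ at every node. We show by induction from the leaves that every node has a nondecreasing $\Gamma:\mathbb R\to[0,1]$ with

$$\mathbb E(\eta_\mu-\Gamma(u_\mu))^2\le2\tau,\qquad \mathbb E\big|\mathbb E[z_\mu\mid u_\mu]-\Gamma(u_\mu)\big|\le\gamma_1,\tag{11}$$

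and that

$$\gamma_1\le\tau^2\partial\pi_\mu\le1,\qquad \mathrm{Cov}(t_\mu,z_\mu)\ge\gamma^2/64,\qquad \Delta_\mu\le\epsilon .\tag{12}$$

**From (11) to (12).** All strict descendants of $\mu$ have local loss at most $\epsilon\le\gamma$, so stability gives $\mathbb V[\eta_\mu]\ge\gamma$. Hence $\mathbb V[\Gamma(u_\mu)]\ge(\sqrt\gamma-\sqrt{2\tau})^2\ge\gamma/2$. Lemma 4 now gives (12), because $2\tau+12\sqrt\tau\le\epsilon$.

**Proof of (11) at a leaf.** Consider moving $w_i$ to $s_i(1-\tau)$. By (3), $(1-\tau-s_iw_i)\,c\beta_i\le h\beta_i$. So $s_iw_i\ge1-2\tau$ for large $m$. Given $z_i=1$, the variable $u_i$ is uniform on an interval that lies to the right of the interval for $z_i=0$, with overlap at most $2\tau$. Thus $\Gamma(u_i)=\mathbb E[z_i\mid u_i]$ is nondecreasing, and it equals $z_i=\eta_i$ outside the overlap.

**Proof of (11) at an internal node.** For each child,

$$\Lambda_\nu(y)=\mathrm{logit}\big(\mathbb P(z_\mu=1\mid z_\nu=0)+r_\nu\pi_\nu(y)\big)+\mathrm{const}.$$

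So (12) at $\nu$ gives $\tau^2\partial\Lambda_\nu\ge4r_\nu\gamma_1\ge\delta$. In the other direction,

$$\tau^2\partial\Lambda_\nu(y)=\mathbb E[t_\nu\mid y_\nu=y,z_\mu=1]-\mathbb E[t_\nu\mid y_\nu=y,z_\mu=0]\le1 .$$

Lemma 3 gives $\mathbb E(\eta_\mu-\Gamma(u_\mu))^2\le Ch^{1/d}$. Since $\mathbb E[z_\mu\mid u_\mu]=\mathbb E[\eta_\mu\mid u_\mu]$, both parts of (11) follow for large $m$. No condition on $m$ involves the depth. ∎

### C.3 Theorem 3

**Initialization.** By (3), $F$ is monotone in any one leaf weight, with slope at least $c^{L+1}$ in absolute value. Conditioning on the other weights shows that $|F|\ge F_*:=\zeta\sigma c^{L+1}/2$ with probability at least $1-\zeta/2$.

**Descent.** Let $H=C^L\ge1$ bound $\|\nabla\mathcal L\|$, the Lipschitz constant of $\nabla\mathcal L$ and the diameter of $\mathcal B$. Use step size $1/H$ and tolerance $\lambda=hc^LF_*/H^2$. By Lemma 5, a polynomial batch size makes each of the first $1+\lambda^{-2}$ batch gradients $\hat g$ accurate to $H\lambda/4$, with total failure probability at most $\zeta/2$.

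Let $\mathcal W^+$ be the projected update and $D=\mathcal W^+-\mathcal W$. The projection satisfies

$$\langle-\hat g,\mathcal V-\mathcal W^+\rangle\le H\langle D,\mathcal V-\mathcal W^+\rangle\qquad\text{for all }\mathcal V\in\mathcal B .\tag{13}$$

Taking $\mathcal V=\mathcal W$ gives $\langle\hat g,D\rangle\le-H\|D\|^2$. So whenever $\|D\|>\lambda$,

$$\mathcal L(\mathcal W^+)-\mathcal L(\mathcal W)\le-\tfrac H2\|D\|^2+\tfrac{H\lambda}4\|D\|\le-\tfrac{H\lambda^2}4 .$$

Since $-1/4\le\mathcal L\le0$, there are at most $\lambda^{-2}$ such steps. The loss decreases at each of them, so $|F|\ge F_*$ at the returned point.

**The returned point.** Here $\|D\|\le\lambda$, and (13) gives $\langle-\nabla\mathcal L,\mathcal V-\mathcal W\rangle\le3H^2\lambda$ for all $\mathcal V\in\mathcal B$. Choose the labeling with $F>0$. We have $-\nabla\mathcal L=2F\nabla F/\mathbb V[z_0]$ and $\mathbb V[z_0]\le1/4$. Hence $\mathrm{gap}\le H^2\lambda/F_*=hc^L$. ∎

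## Appendix D. From Local to Global Optimality (Section 6)

### D.1 Lemmas

**Lemma 6 (Stability).** *Both classes in Theorem 4 are $\gamma$-stable for some $\gamma=\gamma(\kappa,L_0)>0$.*

*Proof.* In both classes, all variances and absolute edge covariances are at least $\kappa/4$. Let $\bar z_\mu$ be $z_\mu$ standardized. Put

$$q_\mu=\mathbb V[\eta_\mu]/\mathbb V[z_\mu],\qquad \tilde q_\mu=\mathbb V[\pi_\mu(y_\mu)]/\mathbb V[z_\mu].$$

Then $q_i=1$ at leaves, and $\Delta_\mu\le\gamma$ implies $\tilde q_\mu\ge q_\mu-4\gamma/\kappa$.

We use the standard second moment bound. Let $S=\sum_\nu\rho_{\mu\nu}\mathbb E[\bar z_\nu\mid y_\nu]$ and $X=\sum_\nu\rho_{\mu\nu}^2\tilde q_\nu$. Then $\mathbb E[S\mid z_\mu]=X\bar z_\mu$, and conditional independence gives $\mathbb V[S]\le X^2+X$. Hence

$$q_\mu\ge X/(1+X).$$

In the first class, suppose all children have $\tilde q_\nu\ge\kappa/(2+2\kappa)$. Then $X\ge\kappa/2$, so $q_\mu\ge\kappa/(2+\kappa)$. For small $\gamma$ this gives $\tilde q_\mu\ge\kappa/(2+2\kappa)$, and the bound propagates to any depth. In the second class $\rho_{\mu\nu}\ge\kappa$ and there are at most $L_0$ steps, so for small $\gamma$ every $q_\mu$ stays above a positive constant. Decreasing $\gamma$ further gives $\mathbb V[\eta_\mu]\ge\gamma$. ∎

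Fix an integer $k\ge1$. Let $O_\mu=x_\mu$ if $\mu$ has height at most $k$. Otherwise let $O_\mu$ be the list of messages $k$ levels below $\mu$.

**Lemma 7 (Local losses over $k$ levels).** *If all local losses are at most $\epsilon_1$, then*

$$\mathbb E\big(\mathbb E[z_\mu\mid O_\mu]-\pi_\mu(y_\mu)\big)^2\le2d^k\epsilon_1^{1/4}.$$

*Proof.* Start from $O_\mu$. Working upward, replace the input $X_\alpha$ of one node $\alpha$ at a time by its message $y_\alpha$, until only $y_\mu$ remains. This takes at most $2d^k$ steps.

Let $R$ be the other observations present at such a step. Given $z_\alpha$, the pair $(z_\mu,R)$ is independent of $(X_\alpha,y_\alpha)$. So the step lowers the mutual information with $z_\mu$ by

$$I(z_\mu;X_\alpha\mid y_\alpha,R)\le I(z_\alpha;X_\alpha\mid y_\alpha)=\mathbb E[\mathsf H(\pi_\alpha(y_\alpha))-\mathsf H(\eta_\alpha)]\le2\epsilon_1^{1/4}.$$

Here $\mathsf H$ is the binary entropy, and we used $|\mathsf H(a)-\mathsf H(b)|\le2|a-b|^{1/2}$. Sum over the steps and apply Pinsker's inequality. ∎

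**Lemma 8 (Losses far below are forgotten).** *Consider a model in the first class of Theorem 4, and a scheme with $\mathbb V[\pi_\nu(y_\nu)]\ge\gamma/2$ at all nodes. Then $\mathbb E(\mathbb E[z_\mu\mid x_\mu]-\mathbb E[z_\mu\mid O_\mu])^2\to0$ as $k\to\infty$, at a rate that depends only on $d,\kappa,\gamma$.*

*Proof.* In this proof, constants depend only on $d,\kappa,\gamma$.

**Comparing channels.** Consider a channel $U$ with input $\pm1$. Let $a$ be the posterior mean of the input under the uniform prior. Define

$$J_U(b)=\mathbb E\Big[\frac{a^2}{1+ba}\Big],\qquad |b|<1,$$

where the expectation also uses the uniform prior. Write $U\succeq V$ if $J_U\ge J_V$ everywhere. We need three facts.

- Let $\theta U$ be $U$ preceded by a binary symmetric channel (BSC) of polarity $\theta$. Then $a$ becomes $\theta a$, so $J_{\theta U}(b)=\theta^2J_U(\theta b)$.
- Let $\otimes$ denote conditionally independent observations of the same input. Then $U\succeq V$ implies $U\otimes W\succeq V\otimes W$. Indeed, the minimum mean squared error under a prior of mean $b$ is $(1-b^2)-(1-b^2)^2J_U(b)$, and observing the output of $W$ only changes the prior.
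- A symmetric channel is a mixture of BSCs whose polarity $|a|$ is revealed, and $J$ is linear in such mixtures.

**A strict inequality.** For a symmetric channel put $v(V)=\mathbb E[a^2(1-a^2)]$. We claim that symmetric channels $V_1,V_2$ with $|a|<1$ satisfy, for $\theta\in[0,1]$,

$$J_{\theta V_1\otimes\theta V_2}(b)\ge J_{\theta(V_1\otimes V_2)}(b)+2\theta^2(1-\theta^2)\,v(V_1)\,v(V_2).\tag{14}$$

It suffices to treat BSCs with polarities $a_1,a_2\in[0,1)$. Put $q_0=a_1a_2$ and

$$\Phi(q)=\frac14\sum_{o\in\{\pm1\}^2}\frac{(o_1a_1+o_2a_2)^2}{1+o_1o_2\,q+\theta b\,(o_1a_1+o_2a_2)} .$$

The two values of $J$ in (14) are $\theta^2\Phi(\theta^2q_0)$ and $\theta^2\Phi(q_0)$. The denominators are positive at both points, so $\Phi$ is convex between them. Pairing $o$ with $-o$ gives

$$\partial\Phi(q_0)=-\tfrac12\big(\chi(P_+)-\chi(P_-)\big),\qquad P_\pm=\Big(\frac{a_1\pm a_2}{1\pm q_0}\Big)^2,\qquad \chi(P)=\frac{P(1+\theta^2b^2P)}{(1-\theta^2b^2P)^2}.$$

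We have $\partial\chi\ge1$ on $[0,1]$. Also $1-P_\pm=(1-a_1^2)(1-a_2^2)/(1\pm q_0)^2$, so $P_+-P_-\ge4q_0(1-a_1^2)(1-a_2^2)$. By convexity,

$$\Phi(\theta^2q_0)-\Phi(q_0)\ge2(1-\theta^2)\,q_0^2\,(1-a_1^2)(1-a_2^2).$$

This proves (14).

**Induction up the tree.** We may assume that $\mu$ has height greater than $k$. For a node $\alpha$ at most $k$ levels below $\mu$, let $V_\alpha$ be the channel from $z_\alpha$ to $x_\alpha$, which is symmetric. Let $U_\alpha$ be the channel from $z_\alpha$ to the part of $O_\mu$ in its subtree. Let $\rho_\alpha$ be the polarity of the edge above $\alpha$.

At the level of $O_\mu$ we have $J_{U_\alpha}\ge\mathbb E a^2/2\ge\gamma$, while $J_{\theta V_\alpha}\le\theta^2/(1-\theta^2)$. So $\rho_\alpha U_\alpha\succeq\theta_0\rho_\alpha V_\alpha$ with $\theta_0^2=\gamma/2$.

Now suppose $\rho_\nu U_\nu\succeq\theta\rho_\nu V_\nu$ for all children $\nu$ of a node $\alpha$. Any nonempty product of the channels $\rho_\nu V_\nu$ has $\mathbb Ea^2\ge2\gamma\kappa^2$ and $|a|\le\tanh(d\,\mathrm{artanh}(1-\kappa))<1$. So it has $v\ge c$. We have $U_\alpha=\bigotimes_\nu\rho_\nu U_\nu$ and $V_\alpha=\bigotimes_\nu\rho_\nu V_\nu$, with at least two factors. Merging the factors one at a time with (14), and keeping the gain only in the last merge, gives

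$$J_{U_\alpha}(b)\ge J_{\theta V_\alpha}(b)+c\,\theta^2(1-\theta^2).$$

For $|b|\le1-\kappa$, the function $J_{\theta V_\alpha}(b)=\mathbb E[\theta^2a^2/(1-\theta^2b^2a^2)]$ is $2/\kappa^2$-Lipschitz in $\theta$. Since $\rho_\alpha\le1-\kappa$, the hypothesis holds at $\alpha$ with $\theta$ replaced by $\theta+c_1\theta^2(1-\theta^2)$, for a constant $c_1\in(0,1/2]$.

The resulting sequence $\theta_j$ increases to $1$, and $J_{U_\mu}(0)\ge\theta_{k-1}^2J_{V_\mu}(0)$. Because $O_\mu$ is a randomized function of $x_\mu$, the quantity in the lemma equals $\frac14(J_{V_\mu}(0)-J_{U_\mu}(0))$. This is at most $\frac14(1-\theta_{k-1}^2)$. ∎

### D.2 Theorem 4

Take $\gamma$ from Lemma 6. Choose $k\ge L_0$ so that the bound in Lemma 8 is at most $\epsilon/8$. Then choose $\epsilon_1\le\gamma/2$ with $2d^k\epsilon_1^{1/4}\le\epsilon/8$, and apply Theorem 2 with accuracy $\epsilon_1$. This gives the covariance bound. It also gives $\mathbb V[\pi_\mu(y_\mu)]=\mathbb V[\eta_\mu]-\Delta_\mu\ge\gamma/2$ at every node.

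The variables $z_\mu,x_\mu,O_\mu,y_\mu$ form a Markov chain, so the squared errors in Lemmas 7 and 8 add. In the second class $O_\mu=x_\mu$, and Lemma 8 is not needed. In both classes,

$$\mathbb E\big(\mathbb P(z_\mu=1\mid x_\mu)-\pi_\mu(y_\mu)\big)^2\le\epsilon/4 .$$

By (12), $\pi_\mu$ is $\tau^{-2}$-Lipschitz. Its linear interpolant at the knots is an affine function of the neurons $f_{\mu j}$, and is within $h/\tau^2$ of $\pi_\mu$. Take $m$ large enough that $h/\tau^2\le\sqrt\epsilon/2$. ∎

### D.3 Corollary 1

Write $\alpha=10^{-4}$ and $\gamma=10^{-10}$. Edge covariances equal $0.16\,\alpha(1-\alpha)\ge\gamma$. Consider a node $\mu$ whose strict descendants have local loss at most $\gamma$. We show by induction that there is a function $\chi_\mu\in[0,1]$ of its input with

$$\mathbb E[\chi_\mu\mid z_\mu=1]\ge0.6,\qquad \mathbb E[\chi_\mu\mid z_\mu=0]\le\alpha/2 .$$

At a leaf take $\chi_i=z_i$. For a child $\nu$, put $\bar\chi_\nu=\mathbb E[\chi_\nu\mid y_\nu]$. It has the same mean as $\chi_\nu$, and

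$$|\mathbb E[z_\nu(\chi_\nu-\bar\chi_\nu)]|=|\mathbb E[(\eta_\nu-\pi_\nu(y_\nu))\chi_\nu]|\le\sqrt\gamma=\alpha/10 .$$

So $\mathbb E[\bar\chi_\nu\mid z_\nu=1]\ge0.5$ and $\mathbb E[\bar\chi_\nu\mid z_\nu=0]\le\alpha$.

Let each child fire independently with probability $\bar\chi_\nu$, and let $\chi_\mu$ be the probability, given the input, that at least two fire. Given $z_\mu=1$, each child fires with probability at least $0.08$, so $\mathbb E[\chi_\mu\mid z_\mu=1]\ge1-2.92\cdot0.92^{24}>0.6$. Given $z_\mu=0$, each fires with probability at most $2\alpha$, so $\mathbb E[\chi_\mu\mid z_\mu=0]\le\binom{25}2(2\alpha)^2<\alpha/2$. This completes the induction.

It follows that $\mathrm{Cov}(\eta_\mu,\chi_\mu)\ge\alpha/2$, and so $\mathbb V[\eta_\mu]\ge\alpha^2\ge\gamma$. The model is therefore $\gamma$-stable, and Theorems 2 and 3 apply.

For the last claim we use Theorem 1.5 of Huang and Mossel (2025). It concerns a stationary ergodic chain on the $d$-ary tree whose second eigenvalue $\rho$ satisfies $d\rho^2<1$. It gives a constant $c>0$ such that every polynomial $f$ of the leaves of degree at most $e^{cL}$ satisfies $\mathbb V[\mathbb E[f\mid z_0]]\le e^{-cL}\,\mathbb V[f]$. Here $d\rho^2=25\cdot0.16^2=0.64$ and $n=25^L$. ∎
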